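# Quantum Boltzmann Machines Need Entangled Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Too much entanglement between the visible and hidden units of a quantum neural network causes barren plateaus. We ask how much of this entanglement a quantum Boltzmann machine can do without. We show that, for pure targets, the Schmidt number of the Gibbs state is the true width of the machine: machines of any size with Schmidt number at most $r$ approximate exactly the same pure states as machines of hidden dimension at most $r$. We then prove that reaching fidelity $3/4$ with a typical $n$-qubit state requires Schmidt number $2^{n/2}/\mathrm{poly}(n)$, and that $3\cdot2^{n/2}$ always suffices. If the Gibbs state is separable and the visible units are not directly coupled, the fidelity with every extensively entangled target is $e^{-\Omega(\sqrt n)}$. These bounds allow any number of hidden units, any depth and any weights. Nevertheless, unentangled machines can approximate every state conditioned on one visible flag qubit. In particular, a mediator can entangle two systems in thermal equilibrium while being separable from them.

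## I. Introduction

Quantum Boltzmann machines model data by the visible marginal of a thermal state [1, 2]. Their classical counterparts owe their power to hidden units, which make them universal approximators [3]. Quantum hidden units come with a cost. Ortiz Marrero, Kieferová and Wiebe [4] showed that volume-law entanglement between visible and hidden units leaves the visible state almost maximally mixed and flattens the training landscape. They advised keeping this entanglement low, while cautioning informally that low entanglement might forfeit a quantum advantage.

Limiting entanglement has since become a common strategy against barren plateaus [5, 6]. Several tractable Boltzmann machines remove it altogether, by having no hidden units [7], commuting hidden operators [8] or commuting visible operators [9]. In this paper we ask the converse question to that of [4]: how much visible–hidden entanglement must a machine have before its hidden units are useful?

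There is good reason to expect that it needs none. Perturbative gadgets simulate arbitrary interactions with mediators that are only slightly entangled with the system [10]. Cubitt, Verstraete, Dür and Cirac [11] showed that, in time evolution, a little noise removes even this residue, so that an exactly separable mediator can create strong entanglement. We find that this effect survives in equilibrium in a heralded form. However, it cannot produce nearly pure entangled states, and a typical pure target requires a volume law for the Schmidt number.

The closest earlier limitations are due to Haselgrove, Nielsen and Osborne. They showed by counting that there are states far from the eigenstates of every local Hamiltonian [12]. They also showed that ground-state correlations between uncoupled systems force a gap that is small compared with the total energy scale [13]. We borrow from [13] the idea of comparing states with equal local marginals. Neither result constrains a machine of unlimited size and weights. Entanglement mediated by a thermal reservoir has been computed in specific models [14]. We know of no earlier bound on the visible state in terms of the Schmidt number alone, and of no equilibrium version of [11].

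Our intuition is that a Gibbs state of Schmidt number $r$ is a mixture of vectors that each use only $r$ hidden dimensions. These subspaces overlap and are not preserved by the Hamiltonian. Still, after a correction that acts only on the hidden units, the Hamiltonian restricts on each subspace to a small machine whose energies are bounded below by entropies. The size of the original machine then drops out.

## II. Entanglement as the Width of a Deep Model

We consider $n$ visible qubits, of total dimension $D=2^n$, and a hidden space of any finite dimension $D_h$. An operator is *$\ell$-local* if it has the form

$$H=\sum_{|P|\le \ell}P\otimes h_P ,$$

where $P$ runs over visible Pauli strings of weight at most $\ell$, including the identity, and the hidden operators $h_P$ are arbitrary. An *$\ell$-local machine* is a Hermitian operator of this form. Its Gibbs state is $\rho=e^{-H}/Z$, with marginals $\rho_v$ and $\rho_h$.

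The machines on graphs considered in [4] are 2-local. They are 1-local if no edge joins two visible units, as in restricted and layered deep machines. Our limitations therefore apply to these models. Our two constructions use the freedom to choose many-body $h_P$.

The *Schmidt number* $\mathrm{SN}(\rho)$ is the least $r$ such that $\rho$ is a mixture of vectors of Schmidt rank at most $r$ across the visible–hidden cut [15]. A machine is *unentangled* if $\rho$ is separable, that is, if $\mathrm{SN}(\rho)=1$. Logarithms are natural unless marked, and $S(v|h)_\omega=S(\omega)-S(\omega_h)$. We use the same letter for a unit vector and its projector.

We call a Hermitian $\ell$-local operator $k$ on $\mathbb C^D\otimes\mathbb C^r$ *admissible* if

$$\mathrm{Tr}(\omega k)\ge S(v|h)_\omega\quad\text{for every state }\omega. \tag{1}$$

Taking $\omega\propto e^{-k}$ and using $S(\omega_h)\le\log r$ gives

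$$\mathrm{Tr}\,e^{-k}\le r,\qquad\text{and hence}\qquad k\ge-\log r. \tag{2}$$

**Lemma 1.** *For every $\ell$-local machine with $\mathrm{SN}(\rho)=r$ there is a random pair $(u,k)$, with $u\in\mathbb C^D\otimes\mathbb C^r$ a unit vector and $k$ admissible, such that*

$$\mathbb E\,u_v=\rho_v,\qquad \mathbb E\langle u|k|u\rangle=S(v|h)_\rho\le S(\rho_v).$$

*Proof.* We use the conditional entropy operator of Cerf and Adami [16],

$$K=I\otimes\log\rho_h-\log\rho=H+I\otimes(\log\rho_h+\log Z).$$

The second expression shows that $K$ is $\ell$-local. For every state $\omega$, monotonicity of the relative entropy gives

$$\mathrm{Tr}(\omega K)-S(v|h)_\omega=S(\omega\|\rho)-S(\omega_h\|\rho_h)\ge0,$$

with equality at $\omega=\rho$.

Write $\rho=\mathbb E|\Phi\rangle\langle\Phi|$ with $\Phi=(I\otimes J)u$, where $J:\mathbb C^r\to\mathbb C^{D_h}$ is an isometry depending on $\Phi$. Put $k=(I\otimes J)^\dagger K(I\otimes J)$. This operator is $\ell$-local, and it satisfies (1) because hidden isometries preserve conditional entropy. Finally, $\mathbb E\langle u|k|u\rangle=\mathrm{Tr}(\rho K)=S(v|h)_\rho$, which is at most $S(\rho_v)$ by subadditivity. ∎

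A first consequence concerns the entanglement of formation $E_F$ within the visible layer.

**Proposition 2.** *For an unentangled 1-local machine and any partition of the visible qubits into $A$ and $B$,*

$$2E_F(A:B)_{\rho_v}\le S(v|h)_\rho\le S(\rho_v).$$

*Proof.* Here $r=1$, so $k$ is a sum of single-qubit operators and has the same expectation in $u$ and in $u_A\otimes u_B$. By (1), $\langle u|k|u\rangle\ge2S(u_A)$. Now average. ∎

The proof applies to any Hamiltonian $H_{Ah}+H_{Bh}$. In equilibrium, each ebit created by a separable mediator thus comes with at least two bits of visible entropy. In the dynamical protocol of [11], by contrast, the added noise can be made arbitrarily small.

We can now identify exactly which pure states are available at a given Schmidt number.

**Theorem 3 (Schmidt number is width).** *Fix $n$, $\ell$ and $r$. A pure state $\psi$ is a limit of visible states of $\ell$-local machines with $\mathrm{SN}(\rho)\le r$ if and only if it is a limit of visible states of $\ell$-local machines with $D_h\le r$.*

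*Proof.* One direction holds because $\mathrm{SN}(\rho)\le D_h$. For the other, take a sequence of machines with $\rho_v\to\psi$. Passing to a subsequence and lowering $r$, we may assume that all have Schmidt number $r$.

By (1), $\langle u|k|u\rangle+S(u_v)\ge0$. By Lemma 1 and concavity of the entropy,

$$\mathbb E\Big[\big(\langle u|k|u\rangle+S(u_v)\big)+\big(1-\langle\psi|u_v|\psi\rangle\big)\Big]\le2S(\rho_v)+1-\langle\psi|\rho_v|\psi\rangle\to0 .$$

Along a subsequence we can therefore select pairs $(u_j,k_j)$ with $\langle u_j|k_j|u_j\rangle\to0$ and $u_j\to\psi\otimes c$, for some unit vector $c\in\mathbb C^r$.

Let $q=I\otimes(I-|c\rangle\langle c|)$, and choose $B_j\to\infty$ so slowly that $B_j\langle u_j|q|u_j\rangle\to0$. Let $w_j$ be any ground state of the $\ell$-local operator $H_j=k_j+B_jq$. Its energy is at most $o(1)$, so $\langle w_j|k_j|w_j\rangle\le o(1)$. Since $k_j\ge-\log r$, we also have $\langle w_j|q|w_j\rangle\to0$. Every limit point of $w_j$ thus has the form $\chi\otimes c$.

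Applying (1) to the equal mixture of $u_j$ and $w_j$ and passing to the limit gives

$$S\big(\tfrac12|\psi\rangle\langle\psi|+\tfrac12|\chi\rangle\langle\chi|\big)\le0 .$$

Hence $\chi=\psi$ up to a phase. As the ground states $w_j$ were arbitrary, the machines $\beta_jH_j$ have visible states converging to $\psi$ when the $\beta_j$ are large enough. ∎

For $r=1$ this says that unentangled hidden units, in any number, add no pure states to those available without hidden units.

## III. Necessity of Volume-Law Scaling

Theorem 3 concerns the limit of perfect fidelity. At constant fidelity we can still determine the entanglement that a typical target requires.

**Theorem 4 (Volume law for the Schmidt number).** *For every $\ell\ge1$ there is a constant $C$ such that the following hold for all large $n$.*

*(a) Let $\psi$ be Haar random. With probability at least $1-\exp(-2^n/Cn^2)$, every $\ell$-local machine satisfies*

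$$\log_2\mathrm{SN}(\rho)\ \ge\ \min\{2F-1,\tfrac12\}\,n-C\log_2n,\qquad F=\langle\psi|\rho_v|\psi\rangle .$$

*(b) For every $\psi$ there are 1-local machines with $\mathrm{SN}(\rho)\le D_h\le3\cdot2^{n/2}$ whose Gibbs states converge to $\psi\otimes|0\rangle\langle0|$.*

*Hence, for typical $\psi$ and any fidelity in $[3/4,1)$, the least possible value of $\log_2\mathrm{SN}(\rho)$ is $n/2+O(\log n)$.*

For (a), we note that by (2) an admissible operator has few low-energy states. When $r\ll2^{n/2}$, a random target is nearly orthogonal to the low-energy spaces of all admissible operators at once. Overlap with $\psi$ then costs energy, and Lemma 1 converts that energy into visible entropy. Because the weights are unbounded, we discretize resolvents instead of Hamiltonians. Part (b) combines a matrix product representation of $\psi$ with a clock in the style of Kitaev [17]. The proof is in Appendix A.

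The choice of entanglement measure matters. The volume law that causes the plateau in [4] concerns the entropy of $\rho_v$. Ours concerns the Schmidt number, and in (b) the entropy tends to zero. A successful machine needs exponentially many Schmidt components, but they may be very faint.

For the same reason, any version of (a) for approximate Schmidt numbers must depend on the weights. Suppose that $\|H-I\otimes h_I\|\le w$, and that $\rho$ is within purified distance $\epsilon$ of a state of Schmidt number $r$. We show in Appendix A that the bound in (a) then holds for $\log_2r$, with an additional loss of $O((w+n)\epsilon)$.

## IV. Unentangled Boltzmann Machines

We now look more closely at unentangled 1-local machines. If the hidden operators commute, the visible state is a mixture of product states. We will see that general unentangled machines share the main weakness of this special case, although they are strictly more expressive.

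### A. Vanishing fidelity

Theorem 4 says nothing about fidelities below $1/2$ or about explicit targets. For unentangled machines we can remove both restrictions.

**Theorem 5 (Fidelity of unentangled machines).** *For every $\delta>0$ there are $c,C>0$ with the following property. If $|\langle x|\psi\rangle|^2\le e^{-\delta n}$ for all product states $x$, then every unentangled 1-local machine satisfies*

$$\langle\psi|\rho_v|\psi\rangle\le Ce^{-c\sqrt n}.$$

The hypothesis holds for $n/2$ Bell pairs and, with high probability, for Haar-random states [18].

The proof rests on a second-moment version of Lemma 1. It shows that $ku$ is small on any low-dimensional subspace to which $\rho_v$ gives appreciable weight. On the other hand, $k$ is large on highly entangled states, because its few low-energy eigenvectors are product states. We compare the two facts in a weighted norm, in the manner of Combes and Thomas [19]. The details are in Appendix B.

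### B. Heralded universality

One might now guess that the visible state of an unentangled 1-local machine is always separable. This is false.

**Theorem 6 (Heralded universality).** *For every density operator $\tau$ on $n$ qubits and every $\epsilon>0$, there is an unentangled 1-local machine with $n+1$ visible qubits with the following property. Conditioned on finding the last visible qubit in $|1\rangle$, the other visible qubits are within trace distance $\epsilon$ of $\tau$. The machine remains unentangled under all sufficiently small perturbations.*

To prove this we attach hidden qubits at successively higher energies. Up to an invertible map on the hidden space, each new qubit multiplies the Gibbs operator on both sides by a 1-local operator. Commutators of such steps move one block of the Gibbs operator from the identity to $\tau$, while the whole operator stays inside the separable cone. The use of a full-rank background to absorb weak entanglement is taken from [11]. A last coupling lets a visible qubit flag the desired block. The proof is in Appendix C.

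Take $\tau$ to be a Bell state, and give the flag to one of the two parties. We obtain a Gibbs state of $H_{Ah}+H_{Bh}$ in which $A$ and $B$ share distillable entanglement while the mediator is separable from $AB$. This also shows that Theorem 3 fails for mixed targets. We claim no lower bound on the heralding probability, and by Theorem 5 it must be $e^{-\Omega(\sqrt n)}$ for extensively entangled pure targets.

## V. Conclusion

We have shown that the hidden units of a quantum Boltzmann machine help with pure targets only to the extent that they are entangled with the visible units. For a typical target the logarithm of the Schmidt number must be about $n/2$, whatever the width, depth and weights. Removing entanglement therefore cannot be a general cure for entanglement induced barren plateaus. Limiting the entanglement *entropy* remains compatible with universality for pure states, provided that the Schmidt number is allowed to grow.

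Three questions remain open. We do not know whether the decay in Theorem 5 is in fact exponential, or whether Theorem 4 extends to every constant fidelity. We also do not know whether our two constructions can be carried out with two-body couplings between qubits.

## Appendix A: Proof of the Volume Law

Here we prove Theorem 4, using two standard results.

*Sign patterns* [20]. If $s\ge\nu\ge2$, then $s$ real polynomials of degree at most $m$ in $\nu$ variables realize at most $(50ms/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$.

*Levy's lemma* [21]. A 1-Lipschitz function of a Haar-random unit vector in $\mathbb C^D$ exceeds its mean by $\xi$ with probability at most $2e^{-c_0D\xi^2}$, where $c_0>0$ is universal.

**A net of resolvents.** Fix $r\le D$, and put $m=Dr$ and $b=1+\log r$. Let $N\le(3n+1)^\ell$ be the number of Pauli strings of weight at most $\ell$. A Hermitian $\ell$-local $k$ depends linearly on $\nu=Nr^2\le m^2$ real parameters.

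If $k$ is admissible, then $R(k)=(k+b)^{-1}$ satisfies $0<R(k)\le I$ by (2). The real and imaginary parts of its entries are ratios $p_\alpha/p_0$ of polynomials of degree at most $m$, where $p_0=\det(k+b)>0$. Consider the $2m^2(4mD+1)$ polynomials

$$p_\alpha-\frac{j}{2mD}\,p_0,\qquad j\in\mathbb Z,\quad|j|\le2mD .$$

If two admissible operators give the same signs, the entries of their resolvents differ by at most $1/(mD)$. The resolvents then differ by at most $1/D$ in norm. Choose one admissible $k_0$ for each sign vector that admissible operators realize. This gives a net of at most $\exp(C_1nNr^2)$ points, with $C_1$ universal.

**Low-energy spaces avoid the target.** Let $a=\log(D/rn^2)$. For a net point $k_0$, let $Q$ project onto its eigenvalues that are at most $a$. By (2), $\operatorname{rank}Q\le re^a=D/n^2$.

For a unit vector $c\in\mathbb C^r$, the function $\psi\mapsto\|Q(\psi\otimes c)\|$ is 1-Lipschitz and has mean square at most $1/n^2$. It therefore exceeds $2/n$ with probability at most $2e^{-c_0D/n^2}$.

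Take a union bound over the net points, over a $1/2$-net of at most $5^{2r}$ vectors $c$, and over all

$$r\le r_0:=c_1\sqrt{D/(Nn^3)},$$

where $c_1$ is a small universal constant. With the probability stated in the theorem, all of these projectors satisfy

$$\|Q(|\psi\rangle\otimes I)\|\le4/n. \tag{A1}$$

**From overlap to entropy.** If $\mathrm{SN}(\rho)>r_0$, the claimed bound holds. So suppose that $r=\mathrm{SN}(\rho)\le r_0$. Let $k$ be admissible, with net point $k_0$ and projector $Q$, and put $A=a+b=\log D-2\log n+1$. Then

$$R(k)\le R(k_0)+\tfrac1D\le\big(1+\tfrac1D\big)Q+\big(\tfrac1A+\tfrac1D\big)(I-Q).$$

Inversion reverses the operator order, and $1\le A\le\sqrt D$ for large $n$. Hence

$$k+b\ge(A-1)(I-Q).$$

For a unit vector $u$ let $f=\langle\psi|u_v|\psi\rangle$. By (A1), $\|(I-Q)u\|\ge\sqrt f-4/n$, and so $\|(I-Q)u\|^2\ge f-8/n$. It follows that

$$\langle u|k|u\rangle\ge f\log D-\log r-2\log n-7. \tag{A2}$$

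Average (A2) over the pair in Lemma 1, and use Fano's inequality $S(\rho_v)\le\log2+(1-F)\log D$. We obtain

$$\log r\ge(2F-1)\log D-2\log n-8,$$

which proves (a).

**Approximate Schmidt number.** Let $\rho'$ have Schmidt number at most $r$ and purified distance at most $\epsilon$ from $\rho$. By an arbitrarily small admixture of the identity, we may assume that $\sigma=\rho'_h$ is invertible. We correct the hidden marginal as in [22]. The operator

$$T=\sigma^{-1/2}(\sigma^{1/2}\rho_h\sigma^{1/2})^{1/2}\sigma^{-1/2}$$

satisfies $T\sigma T=\rho_h$. A purification of $\rho'$ has overlap $\mathrm{Tr}(T\sigma)$ with its image under $T$, and this overlap is the root fidelity of $\sigma$ and $\rho_h$. Thus $\rho''=(I\otimes T)\rho'(I\otimes T)$ has Schmidt number at most $r$, hidden marginal $\rho_h$, and purified distance at most $2\epsilon$ from $\rho$.

Since $K$ differs from $H-I\otimes h_I$ by a hidden operator, $|\mathrm{Tr}((\rho''-\rho)K)|\le4w\epsilon$. Now decompose $\rho''$ in place of $\rho$ in Lemma 1, keeping the same $K$. Averaging (A2) loses at most a further $4w\epsilon+2\epsilon\log D$.

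**The construction.** Successive Schmidt decompositions give spaces $\mathcal B_0,\dots,\mathcal B_n$ with $\dim\mathcal B_i\le2^{\min(i,n-i)}$, and maps $G_i^x:\mathcal B_{i-1}\to\mathcal B_i$, such that

$$\langle\psi|x_1\dots x_n\rangle=G_n^{x_n}\cdots G_1^{x_1}.$$

The hidden space is $\bigoplus_i\mathcal B_i$, which has dimension at most $3\cdot2^{n/2}$. Let $\Pi_i$ project onto $\mathcal B_i$, let $|0\rangle$ span $\mathcal B_0$, and extend each $G_i^x$ by zero. Define

$$A_i=\sum_{x=0,1}|0\rangle\langle x|_i\otimes G_i^x,\qquad H_0=\sum_{i=1}^n(\Pi_i-\eta A_i)^\dagger(\Pi_i-\eta A_i).$$

Each term of $H_0$ acts on one visible qubit, so $H_0$ is 1-local. Its kernel is the range of the map

$$V\chi=\sum_{i=0}^n\eta^iA_i\cdots A_1(\chi\otimes|0\rangle).$$

We have $V^\dagger V=I+O(\eta^2)$ and $V^\dagger\Pi_nV=\eta^{2n}|\psi\rangle\langle\psi|$. The compression of $\Pi_n$ to $\ker H_0$ therefore has rank one, and its range is spanned by $\Omega_\eta=V(V^\dagger V)^{-1}\psi$.

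As $\Delta\to\infty$ and then $\beta\to\infty$, the Gibbs state of $\Delta H_0-\beta\Pi_n$ converges to the pure state along $\Omega_\eta$. Finally, $\Omega_\eta\to\psi\otimes|0\rangle$ as $\eta\to0$. This proves (b). ∎

## Appendix B: Proof of the Fidelity Bound

Here we prove Theorem 5. Let $(u,k)$ be the pair of Lemma 1 for $r=1$. We first need a weighted form of the familiar dimension bound on the variance of the conditional entropy [23].

**Lemma 7.** *For every visible operator $G\ge0$ and every $t\ge2$,*

$$\mathbb E\langle u|kGk|u\rangle\le t^2\big(\mathrm{Tr}(G\rho_v)+2e^{-t}\,\mathrm{Tr}\,G\big).$$

*Proof.* We suppress identity factors. Since $ku=J^\dagger K\Phi$, the left side is at most $\|G^{1/2}K\rho^{1/2}\|_2^2$.

The relative modular operator $\Delta(X)=\rho_hX\rho^{-1}$ is positive for the Hilbert–Schmidt inner product. Put $X=G^{1/2}\rho^{1/2}$. Because $G$ commutes with $\rho_h$, we have $(\log\Delta)X=G^{1/2}K\rho^{1/2}$, and

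$$\langle X,X\rangle=\mathrm{Tr}(G\rho_v),\qquad\langle X,\Delta X\rangle=\mathrm{Tr}\,G,\qquad\langle X,\Delta^{-1}X\rangle=\mathrm{Tr}\big(\rho^2(G\otimes\rho_h^{-1})\big).$$

Separability implies $\rho\le I\otimes\rho_h$, and so $I\otimes\rho_h^{-1}\le\rho^{-1}$. The last quantity is therefore at most $\|G\|\le\mathrm{Tr}\,G$. Now apply to $\log\Delta$ the scalar inequality $x^2\le t^2\big(1+e^{-t}(e^x+e^{-x})\big)$, which holds for $t\ge2$. ∎

Taking $G=I$ and $t=n$ gives $\mathbb E\|ku\|^2\le3n^2$.

**The weight.** We may assume that $\delta\le1$ and that $n$ is large in terms of $\delta$. Put

$$\alpha=\frac{\delta}{200},\qquad\gamma=\frac\alpha3,\qquad\theta=\frac1{2\sqrt n\log(1/\gamma)}\le\frac14,\qquad W=\sum_P\gamma^{|P|}P\psi P,$$

where the sum runs over all Pauli strings. Then $W$ is invertible, and for every product state $x$,

$$W\ge\psi,\qquad\mathrm{Tr}\,W=(1+3\gamma)^n\le e^{\alpha n},\qquad\langle x|W|x\rangle\le e^{(\alpha-\delta)n}. \tag{B1}$$

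Let $\sigma$ be a traceless Hermitian unitary on one qubit. The map $X\mapsto\sum_{j=1}^3\sigma_jX\sigma_j$ does not depend on the choice of Pauli axes on that qubit. We may thus write $W=W'+\gamma\sum_j\sigma_jW'\sigma_j$ with $W'\ge0$ and $\sigma_1=\sigma$. Conjugation by $\sigma$ permutes the four operators $W'$ and $\sigma_jW'\sigma_j$, so $\sigma W\sigma\le W/\gamma$. Operator monotonicity of $x^{4\theta}$ then gives

$$\|W^{2\theta}\sigma W^{-2\theta}\|\le\gamma^{-2\theta}=e^{1/\sqrt n}.$$

An involution $U$ with $\|U\|\le e^\lambda$ satisfies $\|(I+U)/2\|\le\cosh\lambda$. Indeed, relative to $\ker(U-I)$ and its orthogonal complement, $U=\begin{pmatrix}I&2B\\0&-I\end{pmatrix}$. The two norms are then $\|B\|+\sqrt{1+\|B\|^2}$ and $\sqrt{1+\|B\|^2}$.

The operator $k$ is nonnegative and is a sum of single-qubit terms. For $s\ge0$, $e^{-sk}$ is therefore a scalar in $(0,1]$ times a product of $n$ factors, each a convex combination of $I$ and some $(I+\sigma)/2$. Hence

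$$\|W^{2\theta}e^{-sk}W^{-2\theta}\|\le\cosh^n(1/\sqrt n)\le e^{1/2}. \tag{B2}$$

**A resolvent bound.** Let $\Pi$ project onto the eigenvalues of $W$ that are at least $e^{-\delta n/2}$. Let $Q$ project onto the eigenvalues of $k$ that are at most $\delta n/4$. By (2), the range of $Q$ has an orthonormal basis of at most $e^{\delta n/4}$ product states. So (B1) gives

$$\|\Pi Q\|^2\le e^{\delta n/2}\,\mathrm{Tr}(WQ)\le e^{-\delta n/5}.$$

Consequently

$$\|\Pi e^{-sk}\|\le e^{-\delta n/10}+e^{-s\delta n/4}. \tag{B3}$$

Apply the three-lines theorem to $z\mapsto\Pi W^ze^{-sk}W^{-z}$ on the strip $0\le\mathrm{Re}\,z\le2\theta$. Since $\Pi$ commutes with $W$, the norms on the two boundary lines are bounded by (B3) and (B2). Thus

$$\|\Pi W^\theta e^{-sk}W^{-\theta}\|\le e^{1/4}\big(e^{-\delta n/20}+e^{-s\delta n/8}\big).$$

Integrating against $e^{-s}ds$ yields $\|\Pi W^\theta(k+1)^{-1}W^{-\theta}\|\le11/(\delta n)$. Splitting $W^\theta u$ with $\Pi$, we conclude that

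$$\|W^\theta u\|\le e^{-\theta\delta n/2}+\frac{11}{\delta n}\big(\|W^\theta ku\|+\|W^\theta u\|\big). \tag{B4}$$

**Conclusion.** Let $\mu^2=\mathbb E\|W^\theta u\|^2=\mathrm{Tr}(W^{2\theta}\rho_v)$. Operator monotonicity gives $W^{2\theta}\ge\psi$, so $\langle\psi|\rho_v|\psi\rangle\le\mu^2$.

Let $G$ be the part of $W^{2\theta}$ on the eigenspaces where $W\ge e^{-\alpha n}$. Then

$$G\le W^{2\theta}\le G+e^{-2\theta\alpha n}I,\qquad\mathrm{Tr}\,G\le e^{\alpha n}\,\mathrm{Tr}\,W\le e^{2\alpha n}.$$

Lemma 7 with $t=3\alpha n$, together with $\mathbb E\|ku\|^2\le3n^2$, gives

$$\mathbb E\|W^\theta ku\|^2\le(3\alpha n)^2\mu^2+4n^2e^{-2\theta\alpha n}.$$

Taking root mean squares in (B4), we obtain

$$\mu\le e^{-\theta\delta n/2}+\frac{11}{\delta n}\big((3\alpha n+1)\mu+2ne^{-\theta\alpha n}\big).$$

The coefficient of $\mu$ on the right is at most $1/2$ for large $n$. Hence $\mu\le(2+44/\delta)e^{-\theta\alpha n}$. The theorem follows with $c=\alpha/\log(1/\gamma)$. ∎

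## Appendix C: Proof of Heralded Universality

Here we prove Theorem 6. We may assume that $\tau>0$. We work with unnormalized positive operators, and call $M$ *strictly separable* if $M-\kappa I$ is separable for some $\kappa>0$.

For Hermitian $Y$ and any hidden dimension,

$$\|Y\|\le\kappa/D^2\quad\Longrightarrow\quad\kappa I+Y\ \text{is separable}. \tag{C1}$$

To see this, expand $Y=\sum_PP\otimes Y_P$ in the spirit of [24]. Then $\|Y_P\|\le\|Y\|$, so each of the $D^2$ operators $\|Y\|I+P\otimes Y_P$ is positive and diagonal in a product basis.

The strictly separable operators thus form the interior of the separable cone. In particular, they are preserved by $M\mapsto RMR^\dagger$ when $R$ is invertible and acts on one side of the cut.

Let $\mathcal G$ be the set of limits of operators $Re^{-H}R^\dagger$, where $H$ is a 1-local machine and $R$ is an invertible hidden operator. Limits are taken at fixed hidden dimension.

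**Adding one hidden qubit.** Let $M=e^{-H}$, and let $a$ be 1-local but not necessarily Hermitian. In block form with respect to a new hidden qubit, put

$$H_E=\begin{pmatrix}H&-ga^\dagger\\-ga&H+E\end{pmatrix},\qquad g=Ee^{-E/2},\qquad R_E=\begin{pmatrix}1&0\\0&e^{E/2}\end{pmatrix}.$$

With $L=I+a\otimes|1\rangle\langle0|$, we claim that

$$\lim_{E\to\infty}R_Ee^{-H_E}R_E=\begin{pmatrix}M&Ma^\dagger\\aM&M+aMa^\dagger\end{pmatrix}=L(M\otimes I)L^\dagger. \tag{C2}$$

Expand $e^{-H_E}$ in a Dyson series in $g$, and multiply by $R_E$ on both sides. Order zero gives $M\otimes I$. Order one gives the lower-left block

$$\int_0^1Ee^{-sE}\,e^{-sH}ae^{-(1-s)H}\,ds\to aM,$$

and its adjoint. Order two gives an upper-left block of size $O(g^2)$ and the lower-right block

$$\iint_{s,s'\ge0,\ s+s'\le1}E^2e^{-(s+s')E}\,e^{-sH}ae^{-(1-s-s')H}a^\dagger e^{-s'H}\,ds\,ds'\to aMa^\dagger .$$

All higher orders together are $O(g^3e^E)$, which tends to zero. This proves (C2).

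Since $R^{-1}aR$ is 1-local for every invertible hidden $R$, it follows that $L(M\otimes I)L^\dagger\in\mathcal G$ for every $M\in\mathcal G$.

**Adding many hidden qubits.** We use Lin's theorem [25]. It states that for every $\zeta>0$ there is $\zeta'>0$ such that any square matrix $B$, of any size, with $\|B\|\le1$ and $\|[B,B^\dagger]\|\le\zeta'$ lies within $\zeta$ of a normal matrix.

**Lemma 8.** *Let $M\in\mathcal G$, let $a$ be 1-local and let $\zeta>0$. Then some element of $\mathcal G$ is within $\zeta$ of a finite direct sum $\bigoplus_ie^{z_ia}Me^{\bar z_ia^\dagger}$ over an orthonormal basis of a new hidden register, where $z_1=1$ and all $|z_i|\le3$.*

*Proof.* Add $m$ hidden qubits in turn, each time using $2a/m$ in place of $a$. The factors $L$ commute, and their product is $e^{a\otimes B}$ with $B=\frac2m\sum_{j=1}^m|1\rangle\langle0|_j$. Hence $e^{a\otimes B}(M\otimes I)e^{a^\dagger\otimes B^\dagger}\in\mathcal G$. Moreover,

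$$\|B\|\le2,\qquad\|[B,B^\dagger]\|\le4/m,\qquad\|(B-I)|+\rangle^{\otimes m}\|=m^{-1/2}.$$

By Lin's theorem, $B$ is within $o(1)$ of a normal matrix $B'$ as $m\to\infty$. The last relation shows that $B'$ has an eigenvalue $1+o(1)$, which we may change to $1$. Replace $B$ by $B'$, at a cost $o(1)$ in norm, and diagonalize $B'$. ∎

**A path of small steps.** Consider the visible qubits together with a single hidden qubit. Call an operator $b$ *trackable* if, for every $\eta>0$, there are 1-local operators $a_1,\dots,a_J$ of norm at most $\eta$ such that:

- every partial product $G_j=e^{a_j}\cdots e^{a_1}$ is within $\eta$ of the curve $\{e^{tb}:0\le t\le1\}$;
- the full product $G_J$ is within $\eta$ of $e^b$.

Let $\mathfrak g$ consist of the operators all of whose complex multiples are trackable. It contains the 1-local operators. Consider the product formulas

$$\big(e^{b/m}e^{b'/m}\big)^m\to e^{b+b'},\qquad\big(e^{b/\sqrt m}e^{b'/\sqrt m}e^{-b/\sqrt m}e^{-b'/\sqrt m}\big)^m\to e^{[b,b']}.$$

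Their partial products, including those ending in a fraction of a factor, approach the corresponding curves uniformly. Fixing a large $m$ and tracking each of the finitely many factors shows that $\mathfrak g$ is a complex Lie algebra.

If qubit $i$ is outside the support of a Pauli string $P$, and $\sigma_i$ is a Pauli operator on that qubit, then $[P\otimes X,\sigma_i\otimes Y]=2\mathrm iP\sigma_i\otimes Z$, and cyclically. By induction on the weight, $\mathfrak g$ contains $P\otimes X$, $P\otimes Y$ and $P\otimes Z$ for every $P$. In particular, $b=\frac12\log\tau\otimes Z$ is trackable.

**Placing the target in one block.** For this $b$, put

$$M(t)=e^{tb}e^{tb^\dagger}=\tau^t\oplus\tau^{-t},\qquad0\le t\le1.$$

Choose $\kappa>0$ with $M(t)\ge3\kappa I$ for all $t$. Call a Hermitian operator *good* if it is within $\kappa/D^2$ of some $M(t)$. Track $b$, and let $M_j=G_jG_j^\dagger$ with $M_0=I$. If $\eta$ is small enough, then $e^{za_j}M_{j-1}e^{\bar za_j^\dagger}$ is good for all $j$ and all $|z|\le3$.

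We claim that, for every $j$ and every $\zeta>0$, some element of $\mathcal G$ is within $\zeta$ of a direct sum of good blocks whose first block is $M_j$. For $j=0$ take the identity. For the inductive step, apply Lemma 8 with the 1-local operator that equals $a_j$ on the first block and zero on the others. The other blocks are merely copied. The first block produces good blocks, among them $M_j$. The previous error grows by a factor of at most $e^{6\eta}$, and both it and the new error can be chosen arbitrarily small. This proves the claim.

Taking $j=J$, we find a machine $H$ and an invertible hidden $R$ such that $Re^{-H}R^\dagger$ is within $2\kappa/D^2$ of a direct sum of operators $M(t)$. That direct sum is block diagonal in a hidden basis and is at least $3\kappa I$. By (C1), $Re^{-H}R^\dagger$ is strictly separable, and hence so is $M:=e^{-H}$.

The first block of $Re^{-H}R^\dagger$ approximates $\tau\oplus\tau^{-1}$. There is therefore an unnormalized hidden vector $c$ such that the visible operator $\langle c|M|c\rangle$ is as close to $\tau$ as we wish.

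**The flag.** Let $a=\lambda I\otimes|c_0\rangle\langle c|$, where $c_0$ is a hidden unit vector and $\lambda>0$. Add a hidden qubit $q$, and let $Y=L(M\otimes I)L^\dagger$ be as in (C2), with blocks $Y_{ij}$. Now $L$ acts only on hidden units, so $Y'=Y-\kappa'I$ is separable for some $\kappa'>0$. Since $M$ is strictly separable, we can choose $\Lambda$ so large that $\Lambda M-Y_{00}$ and $\Lambda M-Y_{11}$ are separable.

Add a visible qubit $f$, and with $g=Ee^{-E/2}$ define

$$\hat H=H+E\,|1\rangle\langle1|_f-2\log\Lambda\;|01\rangle\langle01|_{fq}-g\big(a\otimes|11\rangle\langle00|_{fq}+\text{h.c.}\big).$$

This machine is 1-local, because $f$ is the only visible qubit on which the new terms act.

Multiply $e^{-\hat H}$ on both sides by $\mathrm{diag}(1,\Lambda^{1/2}e^{E/2})_f\otimes\mathrm{diag}(1,\Lambda^{-1/2})_q$. By (C2), the result converges as $E\to\infty$ to an operator $\hat Y$. This operator equals $Y$ on the span of $|00\rangle_{fq}$ and $|11\rangle_{fq}$, and equals $\Lambda M$ on each of $|01\rangle_{fq}$ and $|10\rangle_{fq}$.

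To see that $\hat Y$ is strictly separable, average the separable operator

$$\big(|0\rangle+e^{\mathrm i\varphi}|1\rangle\big)\big(\langle0|+e^{-\mathrm i\varphi}\langle1|\big)_f\otimes e^{-\mathrm i\varphi|1\rangle\langle1|_q}\,Y'\,e^{\mathrm i\varphi|1\rangle\langle1|_q}$$

over $\varphi\in[0,2\pi]$. The average equals $Y'$ on the span of $|00\rangle$ and $|11\rangle$, equals $Y'_{11}$ on $|01\rangle$, and equals $Y'_{00}$ on $|10\rangle$. Subtracting it from $\hat Y-\kappa'I$ leaves

$$(\Lambda M-Y_{11})\otimes|01\rangle\langle01|+(\Lambda M-Y_{00})\otimes|10\rangle\langle10|,$$

which is separable. Hence $\hat Y$ is strictly separable, and so is $e^{-\hat H}$ for all large $E$. Strict separability is an open condition, which gives the stability under perturbations.

Finally, condition the Gibbs state of $\hat H$ on $f=1$ and trace out all hidden units. As $E\to\infty$, the result converges to the normalization of

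$$\mathrm{Tr}_hM+\mathrm{Tr}_hY_{11}=2\,\mathrm{Tr}_hM+\lambda^2\langle c|M|c\rangle .$$

Choosing first $\lambda$, then $\Lambda$, and then $E$ large enough brings this state within $\epsilon$ of $\tau$. ∎
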